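# Time-Uniform Error Bounds for Hilbert Space Embeddings of Finite-Rank Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2010) learn the Hilbert space embedding of the predictive distribution of a hidden Markov model (HMM) from $m$ observation triples. Their error bound after $t$ observations is $O_p(tm^{-1/4})$, and they ask for one that does not depend on $t$. We prove such a bound for a windowed, normalized version of their algorithm. The model is stationary and satisfies the rank condition of spectral learning, and the history is drawn from the model. No mixing or positivity is assumed. If the one-step operators are estimated to accuracy $\varepsilon$, the prediction error is $O_p(\varepsilon)$ uniformly in $t$, with no logarithmic loss. On finite alphabets this is $O_p(m^{-1/2})$.

Our tail bound is sharp. For well-conditioned HMMs on seven letters and $m^{-1/2}\le u\le 1/40$, the minimax probability of an error above $u$, at the worst $t$, has order $\log(e+u\sqrt m)/(u\sqrt m)$. The time-uniform minimax root mean square error on this class has order $m^{-1/4}\sqrt{\log m}$.

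## 1. Introduction

A learned HMM is usually run for much longer than the fragments it was trained on. Spectral methods make this gap extreme: they estimate one-step operators from triples of observations and then multiply arbitrarily many of them. It is therefore important to know whether the estimation errors accumulate.

Hsu et al. (2009) studied this question for discrete observations. They bounded the expected conditional KL divergence by $O(m^{-1/4})$ at all times, provided that every entry of every observation operator is bounded away from zero. They also asked whether a direct $L_1$ analysis could do better. Siddiqi et al. (2010) extended the algorithm to low-rank transitions. Song et al. (2010) extended it to any domain with a kernel, with the error bound
$$O_p\big(t(\lambda^{1/2}+(\lambda m)^{-1/2})\big), \tag{1}$$
where $\lambda$ is a regularization parameter. They left the removal of $t$ as an open question.

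Later nonparametric guarantees either retain the dependence on $t$ or assume mixing. Kandasamy et al. (2016) control the joint density with a sample size polynomial in $t$. De Castro et al. (2017) bound the filtering error uniformly in time by the parameter error, and their bound can be combined with minimax emission estimators (Lehéricy, 2018). It requires finitely many states and deteriorates as the smallest transition probability tends to zero. Han et al. (2024) obtain optimal prediction risks without mixing, but they learn from the long trajectory being predicted rather than from triples.

When the model is known, mixing can be replaced by observability. Even-Dar et al. (2007) introduced this idea, Golowich et al. (2022) proved that it gives exponential forgetting, and Uehara et al. (2022) treated low-rank transitions. These results suggest running a learned filter on the last $\log(1/\varepsilon)$ observations, which leads to an error of order $\varepsilon\log(1/\varepsilon)$.

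We determine when this logarithm is needed. Throughout, the model is stationary, the rank condition holds, and the test history is drawn from the model, as it is in the time-uniform bound of Hsu et al.

- **Upper bound.** The error is $O_p(\varepsilon)$ uniformly in $t$, for any bounded kernel and any estimator of the conditional embedding. When the conditional embedding operator of Song et al. exists, (1) improves to $O_p(\lambda^{1/2}+(\mathcal N(\lambda)/m)^{1/2})$, where $\mathcal N(\lambda)\le1/\lambda$ is the effective dimension.
- **Sharp tails.** The probability of an error above $u$ is at most of order $(\varepsilon/u)\log(e+u/\varepsilon)$. On a seven-letter alphabet, no predictor has a better time-uniform tail. There, moments of order below one are free of the logarithm, and moments of order one and above are not.
- **The hardest length.** On the same class, the minimax tail is not monotone in $t$. At the level $u=m^{-1/4}$ it grows linearly up to a length of order $\log m$, and it is smaller by a factor of order $\log m$ for much longer histories.

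## 2. Preliminaries

Let $(X_t)_{t\in\mathbb Z}$ be the observations of a stationary HMM, with values in a standard Borel space and marginal law $P$. Let $\mathcal F$ be a separable reproducing kernel Hilbert space with measurable feature map $\varphi$, where $\|\varphi(x)\|\le1$.

We write $\|\cdot\|$ for Hilbert and operator norms, $\dagger$ for the pseudoinverse, and $B_{x_{t:s}}$ for $B_{x_t}\cdots B_{x_s}$. An empty product is the identity. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

### 2.1. The rank condition

The quantities estimated from triples are
$$\mu=\mathbb E\varphi(X_1),\qquad \mathcal C=\mathbb E[\varphi(X_2)\otimes\varphi(X_1)],\qquad \Gamma(x)=\mathbb E[\varphi(X_3)\otimes\varphi(X_1)\mid X_2=x].$$
In the notation of Song et al., $\mathcal C=\mathcal C_{2,1}$ and $\Gamma(x)=\mathcal C_{3,1|2}\varphi(x)$. The target is the predictive embedding
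$$\mu_{X_{t+1}|x_{1:t}}=\mathbb E[\varphi(X_{t+1})\mid X_{1:t}=x_{1:t}].$$

A bounded function $\xi$ of $(\dots,X_{-1},X_0)$ defines a signed measure on futures,
$$Q_\xi(A)=\mathbb E[\xi\,\mathbf 1_A(X_1,X_2,\dots)].$$
Let $\mathcal S$ be the vector space of these measures.

**Assumption 1.** $\dim\mathcal S=\operatorname{rank}\mathcal C=N<\infty$, and the $N$th singular value of $\mathcal C$ is at least $\sigma>0$.

Necessarily $\sigma\le1$. The measure $Q_\xi$ is a linear function of the signed measure $\mathbb E[\xi\,\mathbf 1\{H_1\in\cdot\}]$, where $H_1$ is the hidden state. Hence $\dim\mathcal S\le N$ whenever there are $N$ hidden states, or the transition kernel has rank $N$ on an arbitrary hidden space. In both cases Assumption 1 reduces to the usual requirement that $\mathcal C$ have rank $N$. Periodic and reducible chains are allowed.

### 2.2. Observable representation

Let $V$ be the range of $\mathcal C$. The linear map $Q\mapsto\int\varphi(x_1)\,dQ$ sends $Q_{g(X_0)}$ to $\mathcal Cg$ for $g\in\mathcal F$. By a dimension count, it is a bijection from $\mathcal S$ onto $V$. Write $Q^v$ for the measure corresponding to $v\in V$, and $\ell(v)$ for its total mass. Define
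$$\mathcal K=\{v\in V:Q^v\ge0\},\qquad \|v\|_*=\inf\{\ell(a)+\ell(b):v=a-b,\ a,b\in\mathcal K\},\qquad B_x=\Gamma(x)\mathcal C^\dagger .$$
A *state* is an element $a\in\mathcal K$ with $\ell(a)=1$. The vector $\mu$ is a state, and $Q^\mu$ is the stationary law.

The next lemma is the observable operator representation (Jaeger, 2000; Song et al., 2010), together with the norm estimates we need. All proofs are in the appendix.

**Lemma 1.** *Under Assumption 1, the following hold after changing $\Gamma$ on a $P$-null set.*

1. *The infimum defining the norm $\|\cdot\|_*$ is attained, and $\max\{\|v\|,|\ell(v)|\}\le\|v\|_*\le\|v\|/\sigma$. Also $\|a\|_*=\ell(a)$ on $\mathcal K$, and $\ell(\mathcal Cg)=\langle\mu,g\rangle$.*
2. *Every state $a$ satisfies $\mu-\sigma a\in\mathcal K$.*
3. *We have $B_xV\subseteq V$, $B_x\mathcal K\subseteq\mathcal K$ and $\Gamma(x)=B_x\mathcal C$. For $v\in V$, $\int\|B_xv\|_*\,dP\le\|v\|_*$.*
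4. *Let $a$ be a state. Under $Q^a$, the first $n$ observations have density $\ell(B_{x_{n:1}}a)$ with respect to $P^n$. Given them, the remaining observations have the law of the state $B_{x_{n:1}}a/\ell(B_{x_{n:1}}a)$.*

In particular, $\mu_{X_{t+1}|x_{1:t}}=B_{x_{t:1}}\mu/\ell(B_{x_{t:1}}\mu)$.

## 3. Time-Uniform Learning of Embedded HMMs

### 3.1. Forgetting a perturbation

Normalization removes any error parallel to the current state. We therefore measure an error $w\in V$ relative to $q\in\mathcal K$ by
$$D(w,q)=\inf_{c\in\mathbb R}\|w-cq\|_*.$$
Put $\rho=1-\sigma^2/50$ and
$$I_k(w,q)=\int\sqrt{D(B_{x_{k:1}}w,B_{x_{k:1}}q)\;\ell(B_{x_{k:1}}q)}\;dP^k .$$

**Lemma 2.** *Under Assumption 1, for all $w\in V$, $q\in\mathcal K$ and $k\ge0$,*
$$\int D(B_{x_{k:1}}w,B_{x_{k:1}}q)\,dP^k\le D(w,q),\qquad I_k(w,q)\le\rho^k\sqrt{2D(w,q)\ell(q)}. \tag{2}$$
*Moreover, for $t\ge n$,*
$$\mathbb E\big\|\mu_{X_{t+1}|X_{1:t}}-\mu_{X_{t+1}|X_{t-n+1:t}}\big\|\le2\sigma^{-1/2}\rho^n. \tag{3}$$

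Thus the mean size of a propagated error does not grow, while the mean of its square root decays geometrically. Square-root potentials were used for belief contraction by Golowich et al. (2022), and (3) is a version of their result. We need the form (2) because spectral estimation errors are signed vectors.

### 3.2. A windowed kernel spectral algorithm

Algorithm 1 uses the operators of Song et al. and the normalizing vector of Hsu et al. On long histories it keeps only a window of random length. It does not need the marginal density of the observations.

> **Algorithm 1: Windowed Kernel Spectral Prediction**
>
> **In:** i.i.d. triples $\{(x_1^l,x_2^l,x_3^l)\}_{l=1}^m$, an estimate $\hat\Gamma$ computed from them, integers $N$ and $L$, and a history $x_{1:t}$.
> **Out:** $\hat\mu_{X_{t+1}|x_{1:t}}$.
>
> 1. Set $\hat\mu=\frac1m\sum_l\varphi(x_1^l)$ and $\hat{\mathcal C}=\frac1m\sum_l\varphi(x_2^l)\otimes\varphi(x_1^l)$.
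> 2. Let $\hat U$ contain $N$ leading left singular vectors of $\hat{\mathcal C}$. Set $\hat W=(\hat U^\top\hat{\mathcal C})^\dagger$ and $\hat B_x=\hat U^\top\hat\Gamma(x)\hat W$.
> 3. If $t\le2L$, set $n=t$. Otherwise draw $n$ uniformly from $\{L+1,\dots,2L\}$.
> 4. Set $\hat b=\hat B_{x_{t:t-n+1}}\hat U^\top\hat\mu$.
> 5. Return the projection of $\hat U\hat b/\langle\hat\mu,\hat W\hat b\rangle$ onto the unit ball of $\mathcal F$. Return $0$ if the denominator vanishes.

The standard choice of $\hat\Gamma$ is ridge regression:
$$\hat\Gamma(x)=\sum_l\gamma_l(x)\,\varphi(x_3^l)\otimes\varphi(x_1^l),\qquad \gamma(x)=(\Phi^\top\Phi+\lambda mI)^{-1}\Phi^\top\varphi(x), \tag{4}$$
where $\Phi=(\varphi(x_2^1),\dots,\varphi(x_2^m))$. With this choice, every step can be computed from Gram matrices.

### 3.3. Sample complexity

Define the one-step errors
$$\delta=\max\{\|\hat\mu-\mu\|,\|\hat{\mathcal C}-\mathcal C\|\},\qquad r=\int\|\hat\Gamma(x)-\Gamma(x)\|\,dP(x).$$
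Let $X_{1:t}$ be drawn from the model, independently of the training sample, and set
$$\Delta_t=\|\hat\mu_{X_{t+1}|X_{1:t}}-\mu_{X_{t+1}|X_{1:t}}\|.$$
Probabilities refer to the training sample, the history and the window length.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\varepsilon>0$ satisfy $5\sigma^{-2}\,\mathbb E[\delta+r]\le\varepsilon\le\sigma/3$. Run Algorithm 1 with $L=\lceil100\sigma^{-2}\log(1/\varepsilon)\rceil$. Then, for all $t\ge1$ and $u>0$,*
$$\mathbb P(\Delta_t>u)\le C\,\frac\varepsilon u\,\min\{t,\ \sigma^{-2}\log(e+u/\varepsilon)\}, \tag{5}$$
$$\mathbb E\Delta_t\le C\varepsilon\min\{t,\ \sigma^{-2}\log(1/\varepsilon)\}. \tag{6}$$
*If also $t>2L$ and $u\le1/\log(1/\varepsilon)$, then*
$$\mathbb P(\Delta_t>u)\le C\sigma^{-2}\,\frac\varepsilon u. \tag{7}$$

Taking $u=y\varepsilon$ in (5) gives
$$\sup_t\mathbb P(\Delta_t>y\varepsilon)\le C\sigma^{-2}\frac{\log(e+y)}y .$$
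The right side tends to zero as $y\to\infty$. In this sense $\Delta_t=O_p(\varepsilon)$ uniformly in $t$. Apart from the one-step errors, the bounds depend on the model only through $\sigma$. In particular, they do not need the condition $\max_x\|\mathcal A_x\|_2\le1$ that Song et al. place on the hidden operators.

To compare with (1), let $\Sigma=\mathbb E[\varphi(X_1)\otimes\varphi(X_1)]$ and $\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$.

**Corollary 1.** *Suppose Assumption 1 holds and $\Gamma(x)=G\varphi(x)$ almost everywhere, for a Hilbert–Schmidt operator $G$. For $\lambda\ge1/m$, the estimate (4) satisfies*
$$\mathbb E[\delta+r]\le\frac2{\sqrt m}+\Big(\lambda\|G\|_{HS}^2+\frac{2\mathcal N(\lambda)}m\Big)^{1/2}.$$
*Take $\varepsilon$ to be $5\sigma^{-2}$ times this bound. Whenever it tends to zero, Theorem 1 gives, uniformly in $t$,*
$$\Delta_t=O_p\big(\lambda^{1/2}+(\mathcal N(\lambda)/m)^{1/2}\big).$$

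The extra hypothesis amounts to the existence of $\mathcal C_{3,1|2}$ as a bounded operator, because $\Gamma$ takes values in a space of dimension at most $N^2$. The regression bound is of a known type (Caponnetto & De Vito, 2007; Mourtada & Rosasco, 2022). Theorem 1 carries it to every horizon. Optimizing $\lambda$ gives the following rates, in place of $tm^{-1/4}$.

| Setting of Corollary 1 | Rate in probability, uniformly in $t$ |
|---|---|
| Any bounded kernel | $m^{-1/4}$ |
| Eigenvalues of $\Sigma$ of order $j^{-2s}$, $s>1/2$ | $m^{-s/(2s+1)}$ |
| Delta kernel on $M$ letters | $\sqrt{M/m}$ |

In the last row the hypothesis on $G$ is automatic, with $\|G\|_{HS}^2\le M$ and $\mathcal N(\lambda)\le M$.

On a finite alphabet we also obtain a KL bound. Project the output onto the simplex and mix in the uniform law with weight $m^{-1/2}$. Call the result $\hat p$, and let $p$ be the true predictive law. Then
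$$\mathrm{KL}(p\|\hat p)\le\sum_{i:\,p_i>\hat p_i}(p_i-\hat p_i)\Big(1+\log\frac{p_i}{\hat p_i}\Big)\le\big(1+\log(M\sqrt m)\big)\|p-\hat p\|_1 .$$
By (6), the expected divergence is $O(m^{-1/2}\log^2m)$ at all times, for fixed $M$ and $\sigma$. For stationary models, this improves the rate $m^{-1/4}$ of Hsu et al. and removes their positivity condition.

## 4. Lower Bounds

In this section a *predictor* is any possibly randomized function of the training triples and the history. It may know $N$.

**Finite alphabets.** Let $\mathcal H$ be the class of stationary HMMs on seven letters, with at most seven hidden states and the delta kernel, that satisfy Assumption 1 with $\sigma=\sigma_0$. Here $\sigma_0$ is a sufficiently small absolute constant.

**Theorem 2.** *Let $m^{-1/2}\le u\le1/40$. Every predictor satisfies*
$$\sup_{\mathcal H}\mathbb P(\Delta_t>u)\ge\frac{ct}{u\sqrt m}\qquad\text{if }4\le t\le\log_4(400u\sqrt m), \tag{8}$$
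$$\sup_{\mathcal H}\mathbb E\Delta_t\ge\frac{c\min\{t,\log m\}}{\sqrt m}\qquad\text{if }1\le t\le\sqrt m, \tag{9}$$
$$\sup_{\mathcal H}\mathbb P(\Delta_t>u)\ge\frac c{u\sqrt m}\qquad\text{if }\log_2(50\sqrt m)\le t\le\sqrt m. \tag{10}$$

On $\mathcal H$ we may take $\varepsilon\asymp m^{-1/2}$. The bounds (8), (9) and (10) then match (5), (6) and (7), respectively, wherever both apply.

**Corollary 2.** *For all sufficiently large $m$, and $m^{-1/2}\le u\le1/40$,*
$$\inf\,\sup_{t\ge1}\,\sup_{\mathcal H}\,\mathbb P(\Delta_t>u)\asymp\frac{\log(e+u\sqrt m)}{u\sqrt m},$$
*where the infimum is over predictors. With constants depending on $\alpha$,*
$$\inf\,\sup_{t\ge1}\,\sup_{\mathcal H}\,\mathbb E\Delta_t^\alpha\asymp\begin{cases}m^{-\alpha/2},&0<\alpha<1,\\ m^{-1/2}\log m,&\alpha\ge1.\end{cases}$$

So the minimax error on $\mathcal H$ has order $m^{-1/2}$ in probability, $m^{-1/2}\log m$ in mean, and $m^{-1/4}\sqrt{\log m}$ in root mean square.

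The same bounds show that the difficulty is not monotone in $t$. At $u=m^{-1/4}$, the minimax tail has order $tm^{-1/4}$ for $4\le t\le c\log m$. It has order only $m^{-1/4}$ for $C\log m\le t\le\sqrt m$.

The proof also explains why the history is taken to be random. For every $m\ge1600$ it gives two models and a history of length four that is possible under both. On that history, every predictor errs by more than $1/40$ with probability at least $1/4$ under one of the models. Hence no vanishing bound can hold uniformly over both $\mathcal H$ and all histories.

**Continuous observations.** A standard hypercube argument shows that the Sobolev rate in Corollary 1 is needed already at $t=1$.

**Proposition 1.** *Let $\mathcal F$ be the Sobolev space of integer order $s\ge1$ on $[0,1]$, scaled so that $\|\varphi(x)\|\le1$. There are $\sigma_s,C_s,c_s>0$ with the following property. For every $m$ and every predictor, some two-state HMM with uniform marginal satisfies Assumption 1 with $\sigma=\sigma_s$, has $\|G\|_{HS}\le C_s$, and has*
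$$\mathbb P\big(\Delta_1>c_sm^{-s/(2s+1)}\big)\ge c_s.$$

## 5. Conclusion

For stationary HMMs satisfying the rank condition, windowed kernel spectral prediction retains the one-step estimation rate in probability at every horizon. Without mixing the error can have a heavy tail, and we found its time-uniform minimax order on a finite alphabet.

We have not optimized the dependence on $\sigma$, and the window length uses bounds on $\sigma$ and on the one-step error. We have not determined the minimax tail at every individual pair $(t,u)$, or for smoothness classes of continuous emissions.

## Appendix

### A. Proof of Lemma 1

The cone $\mathcal K$ is an intersection of closed half-spaces of $V$, and countably many of them suffice. On $\mathcal K$ we have $\|a\|\le\ell(a)$, so the sets $\{a\in\mathcal K:\ell(a)\le y\}$ are compact.

For $v\in V$ put $g=\mathcal C^\dagger v$. Then $Q^v=Q_{g(X_0)}$ and $\sup_x|g(x)|\le\|v\|/\sigma$. Splitting $g$ into its positive and negative parts gives
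$$\|v\|_*\le\mathbb E|g(X_0)|\le\|v\|/\sigma.$$
The infimum is attained by compactness. Any decomposition $v=a-b$ with $a,b\in\mathcal K$ bounds both $\|v\|$ and $|\ell(v)|$ by $\ell(a)+\ell(b)$. The mass of $Q_{g(X_0)}$ is $\langle\mu,g\rangle$ for every $g\in\mathcal F$. This proves part 1.

If $v$ is a state, then $|g|\le1/\sigma$. Hence $Q^{\mu-\sigma v}=Q_{1-\sigma g(X_0)}\ge0$, which is part 2.

Now take $g\in\mathcal F$ and a bounded measurable $f$. By stationarity, the measure $Q_{g(X_{-1})f(X_0)}\in\mathcal S$ corresponds to the vector $v'=\int f(x)\Gamma(x)g\,dP$, and
$$Q^{v'}(A)=\int f(x_1)\mathbf 1_A(x_2,x_3,\dots)\,dQ^{\mathcal Cg}. \tag{11}$$
Thus $v'\in V$. Moreover, $v'=0$ if $\mathcal Cg=0$, and $v'\in\mathcal K$ if $f\ge0$ and $\mathcal Cg\in\mathcal K$.

Since $f$ is arbitrary, the same three statements hold for $\Gamma(x)g$ for almost every $x$. By separability, the null set can be chosen independently of $g$. Set $\Gamma=0$ on it. We obtain $B_xV\subseteq V$, $\Gamma(x)=B_x\mathcal C$ and $B_x\mathcal K\subseteq\mathcal K$.

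Equation (11) now reads $Q^v(dx_1,\cdot)=P(dx_1)\,Q^{B_{x_1}v}(\cdot)$. Iterating it proves part 4. Taking total masses gives $\int\ell(B_xv)\,dP=\ell(v)$. Applying this identity to both terms of an optimal decomposition $v=a-b$ proves the inequality in part 3. ∎

### B. Proof of Lemma 2

The first inequality in (2) follows by applying Lemma 1(3) repeatedly to $w-cq$.

The function $I_k(w,q)$ is even and subadditive in $w$. It is unchanged when a multiple of $q$ is added to $w$, and it is positively homogeneous of degree $1/2$ in each argument. Also,
$$I_{k+1}(w,q)=\int I_k(B_xw,B_xq)\,dP.$$
We show by induction that
$$I_k(a,q)\le\rho^k\sqrt{\ell(a)\ell(q)}\qquad\text{for }a,q\in\mathcal K. \tag{12}$$
For $k=0$ this follows from $D(a,q)\le\ell(a)$. For the inductive step we may assume that $a$ and $q$ are states. For every $b\in\mathcal K$, the induction hypothesis and Cauchy–Schwarz give
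$$I_{k+1}(b,q)\le\rho^k\int\sqrt{\ell(B_xb)\ell(B_xq)}\,dP\le\rho^k\sqrt{\ell(b)}. \tag{13}$$

Suppose first that $\|a-q\|_*\le2/5$. Then $a-q=b_+-b_-$ with $b_\pm\in\mathcal K$ and $\ell(b_+)=\ell(b_-)\le1/5$. Therefore
$$I_{k+1}(a,q)\le I_{k+1}(b_+,q)+I_{k+1}(b_-,q)\le\tfrac2{\sqrt5}\rho^k\le\rho^{k+1}.$$

Otherwise, the probability densities $f_a(x)=\ell(B_xa)$ and $f_q(x)=\ell(B_xq)$ satisfy
$$\int|f_a-f_q|\,dP\ge\Big\|\int\varphi\,(f_a-f_q)\,dP\Big\|=\|a-q\|\ge\frac{2\sigma}5.$$
Cauchy–Schwarz gives $(\int|f_a-f_q|\,dP)^2\le8(1-\int\sqrt{f_af_q}\,dP)$. Hence $\int\sqrt{f_af_q}\,dP\le\rho$, and the first inequality in (13) completes the induction.

For general $w$, apply (12) to an optimal decomposition $w-cq=a-b$. Use $\sqrt{\ell(a)}+\sqrt{\ell(b)}\le\sqrt{2\|w-cq\|_*}$ and minimize over $c$. This proves (2).

For a state $q$, the vector $w-\ell(w)q$ is unchanged when $w$ is replaced by $w-cq$. Consequently,
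$$\|w-\ell(w)q\|_*\le2D(w,q). \tag{14}$$

To prove (3), condition on $X_{1:t-n}$ and let $a$ be the resulting state. Label the remaining observations $x_{1:n}$, and put $a_n=B_{x_{n:1}}a$ and $v_n=B_{x_{n:1}}\mu$. By parts 2 and 3 of Lemma 1,
$$D(a_n,v_n)\le\ell(a_n)\le\ell(v_n)/\sigma.$$
By (14), the conditional expectation of the norm in (3) is at most
$$2\int D(a_n,v_n)\,dP^n\le2\sigma^{-1/2}I_n(a,\mu)\le2\sigma^{-1/2}\rho^n,$$
where the last step is (12). ∎

### C. Proof of Theorem 1

Put $\hat\varepsilon=5(\delta+r)/\sigma^2$ and $n_*=\min\{t,2L\}$. Let $\mathcal E$ be the training event $\{10n_*\hat\varepsilon\le1\}$. Then $\mathbb E\hat\varepsilon\le\varepsilon$ and $\mathbb P(\mathcal E^c)\le10n_*\varepsilon$.

In Steps 1–4 we fix a training sample in $\mathcal E$, so that $\hat\varepsilon\le1/10$ and $\delta\le\sigma/4$. Expectations in these steps are over a stationary sequence $X_1,X_2,\dots$, and all time indices are at most $2n_*$.

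**Step 1: the learned recursion as a perturbation in $V$.** Weyl's inequality gives $\|\hat W\|\le4/(3\sigma)$, and we have $\hat{\mathcal C}\hat W=\hat U$. The map $J=\mathcal C\hat W:\mathbb R^N\to V$ therefore satisfies
$$\|J-\hat U\|\le\frac{4\delta}{3\sigma}\le\frac13,\qquad \|J\|\le\frac43,\qquad \|b\|\le\frac32\|Jb\|. \tag{15}$$
Weyl's inequality also gives $\|(I-\hat U\hat U^\top)\mathcal C\|\le\sigma_{N+1}(\hat{\mathcal C})+\delta\le2\delta$. Writing $v\in V$ as $\mathcal C\mathcal C^\dagger v$, we obtain
$$\|J\hat U^\top v-v\|\le\Big(\frac{4\delta}{3\sigma}+\frac{2\delta}\sigma\Big)\|v\|=\frac{10\delta}{3\sigma}\|v\|. \tag{16}$$

Define
$$\hat b_s=\hat B_{x_{s:1}}\hat U^\top\hat\mu,\qquad z_s=J\hat b_s,\qquad d_0=z_0-\mu,\qquad d_s=z_s-B_{x_s}z_{s-1}.$$
All $z_s$ and $d_s$ lie in $V$. By (15) and (16), $\|d_0\|\le4\delta/3+10\delta/(3\sigma)$, so $\|d_0\|_*\le\hat\varepsilon$. For $s\ge1$, the identity $\Gamma(x)\hat W=B_xJ$ gives
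$$d_s=(J\hat U^\top-I)B_{x_s}z_{s-1}+J\hat U^\top\big(\hat\Gamma(x_s)-\Gamma(x_s)\big)\hat W\hat b_{s-1}.$$
By Lemma 1, (15) and (16),
$$\int\|d_s\|_*\,dP(x_s)\le\frac1\sigma\Big(\frac{10\delta}{3\sigma}+\frac{8r}{3\sigma}\Big)\|z_{s-1}\|_*\le\hat\varepsilon\|z_{s-1}\|_* .$$
Induction yields $\int\|z_s\|_*\,dP^s\le(1+\hat\varepsilon)^{s+1}$. Since $s\hat\varepsilon\le1/5$,
$$\int\|d_s\|_*\,dP^s\le\hat\varepsilon(1+\hat\varepsilon)^s\le2\hat\varepsilon. \tag{17}$$

**Step 2: normalization.** Let $v_n=B_{x_{n:1}}\mu$, $p_n=\ell(v_n)$ and $q_n=v_n/p_n$. Thus $p_n$ is the density of $X_{1:n}$, and $q_n$ is its predictive embedding. As in the analysis of Hsu et al., we telescope:
$$z_n=v_n+\sum_{s=0}^nB_{x_{n:s+1}}d_s.$$
Define
$$S_n=\frac{\|z_n-v_n\|_*}{p_n},\qquad R_n=\frac{D(z_n,v_n)}{p_n},\qquad R_{s,n}=\frac{D(B_{x_{n:s+1}}d_s,v_n)}{p_n}.$$
Then $R_n\le S_n$ and $R_n\le\sum_sR_{s,n}$. By Lemma 1(3) and (17),
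$$\mathbb ES_n\le2(n+1)\hat\varepsilon,\qquad \mathbb ER_{s,n}\le2\hat\varepsilon. \tag{18}$$
By (2), Cauchy–Schwarz and (17),
$$\mathbb E\sqrt{R_{s,n}}=\int I_{n-s}(d_s,v_s)\,dP^s\le\rho^{n-s}\int\sqrt{2\|d_s\|_*\,p_s}\,dP^s\le2\rho^{n-s}\sqrt{\hat\varepsilon}. \tag{19}$$

Let $\hat Z=\langle\hat\mu,\hat W\hat b_n\rangle$. Since $\ell(z_n)=\langle\mu,\hat W\hat b_n\rangle$, the bounds of Step 1 give
$$\max\{\|\hat U\hat b_n-z_n\|,\ |\hat Z-\ell(z_n)|\}\le\frac{2\delta}\sigma\|z_n\|\le\frac25\hat\varepsilon\|z_n\|_* .$$
Suppose $S_n\le1/4$. Then $\|z_n\|_*\le5p_n/4$ and $\ell(z_n)\ge3p_n/4$. Both errors above are at most $\hat\varepsilon p_n/2$, so $\hat Z\ge p_n/2$. By (14),
$$\|\hat U\hat b_n-\hat Zq_n\|\le(2R_n+\hat\varepsilon)p_n.$$
Projection onto the unit ball does not increase the distance to $q_n$. The output $\hat q_n$ computed from $x_{1:n}$ therefore satisfies
$$\|\hat q_n-q_n\|\le4R_n+2\hat\varepsilon\qquad\text{whenever }S_n\le1/4. \tag{20}$$
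In all cases $\|\hat q_n-q_n\|\le2$.

**Step 3: the tail at a fixed length.** Split $\sum_sR_{s,n}$ into the terms with $n-s<k$ and the rest. Apply Markov's inequality to the first sum using (18), and to the square root of the second using (19). This gives
$$\mathbb P(R_n>u)\le\frac{4k\hat\varepsilon}u+2\sqrt{\frac{2\hat\varepsilon}u}\,\frac{\rho^k}{1-\rho}.$$
If $\hat\varepsilon=0$, the probability is zero. Otherwise take $k=\lceil25\sigma^{-2}\log(e+u/\hat\varepsilon)\rceil$, so that $\rho^k\le\sqrt{\hat\varepsilon/u}$. Write $h(y)=y\log(e+1/y)$, with $h(0)=0$. Using also $R_n\le S_n$ and (18), we obtain for $n\ge1$
$$\mathbb P(R_n>u)\le C\min\{n\hat\varepsilon/u,\ \sigma^{-2}h(\hat\varepsilon/u)\}. \tag{21}$$

**Step 4: the tail averaged over lengths.** Suppose $t>2L$. Now set $k=\lceil100\sigma^{-2}\rceil$, so that $k\le L$ and $\sqrt2\rho^k\le1/2$. For $0\le n\le2L$,
$$R_{n+k}\le R'+\sum_{s=n+1}^{n+k}R_{s,n+k},\qquad R'=\frac{D(B_{x_{n+k:n+1}}z_n,v_{n+k})}{p_{n+k}}.$$
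Given $X_{1:n}$, the next $k$ observations have density $p_{n+k}/p_n$. Hence (2) gives
$$\mathbb E[R'\mid X_{1:n}]\le R_n,\qquad \mathbb E[\sqrt{R'}\mid X_{1:n}]=\frac{I_k(z_n,v_n)}{p_n}\le\frac12\sqrt{R_n}.$$

Let $f(y)=\min\{y,\sqrt{uy}\}$. Use the first of these bounds when $R_n\le u$, and the second when $R_n>u$. This yields
$$\mathbb E[f(R')\mid X_{1:n}]\le f(R_n)-\frac u2\mathbf 1\{R_n>u\}.$$
Since $f$ is increasing and 1-Lipschitz, (18) implies
$$\frac u2\,\mathbb P(R_n>u)\le\mathbb Ef(R_n)-\mathbb Ef(R_{n+k})+2k\hat\varepsilon.$$
Sum over $0\le n\le2L$. The right side telescopes to at most
$$\sum_{n<k}\mathbb ER_n+2k(2L+1)\hat\varepsilon\le8kL\hat\varepsilon.$$
Thus
$$\frac1L\sum_{n=L+1}^{2L}\mathbb P(R_n>u)\le\frac{16k\hat\varepsilon}u. \tag{22}$$

**Step 5: conclusion.** We now average over the training sample and the window length $n$. Given $n$, the window has the law of $X_{1:n}$, so the preceding bounds apply to it.

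Write $\Delta_t\le\|\hat q_n-q_n\|+\Delta'$, where $\Delta'$ is the distance between the true predictive embeddings given the window and given the whole history. If $t\le2L$, then $\Delta'=0$. Otherwise (3) gives
$$\mathbb E\Delta'\le2\sigma^{-1/2}\rho^L\le2\sigma^{-1/2}\varepsilon^2\le\varepsilon.$$

On $\mathcal E$, (20) and the trivial bound give $\|\hat q_n-q_n\|\le8S_n+2\hat\varepsilon$. Together with (18) and the bound on $\mathbb P(\mathcal E^c)$, this shows $\mathbb E\Delta_t\le Cn_*\varepsilon$, which proves (6).

If $\Delta_t>u$ on $\mathcal E$, then (20) forces at least one of $S_n>1/4$, $R_n>u/12$, $\hat\varepsilon>u/6$ and $\Delta'>u/3$. By Markov's inequality,
$$\mathbb P(\Delta_t>u)\le\mathbb P(\mathcal E,\ R_n>u/12)+C(n_*\varepsilon+\varepsilon/u). \tag{23}$$
Under the hypotheses of (7) we have $n_*\le C\sigma^{-2}/u$, so (22) and (23) prove (7).

For (5) we may assume $u\le2$, since $\Delta_t\le2$. The function $h$ is increasing and concave, and $h(Ay)\le Ah(y)$ for $A\ge1$. By (21) and Jensen's inequality, the first term of (23) is bounded by the right side of (5). So is $\varepsilon/u$. Finally, $n_*\varepsilon\le2t\varepsilon/u$ and
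$$n_*\varepsilon\le C\sigma^{-2}h(\varepsilon)\le2C\sigma^{-2}h(\varepsilon/u).$$
This proves (5). ∎

### D. Proof of Corollary 1

Both $\hat\mu$ and $\hat{\mathcal C}$ are averages of i.i.d. Hilbert space elements of norm at most one. Hence $\mathbb E\delta\le2/\sqrt m$.

For $r$ we follow the exchangeability argument of Mourtada & Rosasco (2022), with operator-valued responses. Write $\varphi_l=\varphi(x_2^l)$, and let $\varphi_0$ be an independent copy. The responses in (4) are $G\varphi_l+\zeta_l$. Given the inputs, the $\zeta_l$ are independent and centered, with second moment at most one in Hilbert–Schmidt norm. Put
$$A=\sum_{l=1}^m\varphi_l\otimes\varphi_l+\lambda mI,\qquad Z=\sum_{l=0}^m\varphi_l\otimes\varphi_l,\qquad A_+=Z+\lambda mI.$$
The regression error at the new point is $-\lambda mGA^{-1}\varphi_0+\sum_l\zeta_l\langle\varphi_l,A^{-1}\varphi_0\rangle$. Therefore
$$(\mathbb Er)^2\le(\lambda m)^2\,\mathbb E\|GA^{-1}\varphi_0\|_{HS}^2+\mathbb E\langle\varphi_0,A^{-1}\varphi_0\rangle.$$
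By the Sherman–Morrison formula,
$$A^{-1}\varphi_0=(1+\langle\varphi_0,A^{-1}\varphi_0\rangle)A_+^{-1}\varphi_0,$$
and the scalar factor is at most $2$ because $\lambda m\ge1$. Exchangeability now gives
$$(\mathbb Er)^2\le\frac{4(\lambda m)^2}{m+1}\mathbb E\operatorname{tr}(GA_+^{-1}ZA_+^{-1}G^\top)+\frac2{m+1}\mathbb E\operatorname{tr}(ZA_+^{-1}).$$
The first term is at most $\lambda\|G\|_{HS}^2$, since $\|A_+^{-1}ZA_+^{-1}\|\le1/(4\lambda m)$. The map $Z\mapsto\operatorname{tr}Z(Z+\lambda mI)^{-1}$ is concave and $\mathbb EZ=(m+1)\Sigma$. By Jensen's inequality, the second term is at most $2\mathcal N(\lambda)/m$. ∎

### E. Proofs of the lower bounds

We use Le Cam's two-point method (see Tsybakov, 2009). Write $\mathsf H^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ for the squared Hellinger distance. If the triple laws of two models satisfy $\mathsf H^2\le1/(4m)$, their training samples are at total variation distance at most $1/2$.

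For a history $x$, let $\kappa(x)$ be the smaller of its two probabilities, and let $d(x)$ be the distance between its two predictive embeddings. The errors of any prediction under the two models sum to at least $d(x)$. Integrating over the common part of the training laws gives
$$\max_{i=0,1}\mathbb P_i(\Delta_t>u)\ge\frac14\sum_{x:\,d(x)>2u}\kappa(x),\qquad \max_{i=0,1}\mathbb E_i\Delta_t\ge\frac14\sum_x\kappa(x)d(x). \tag{24}$$

Set $\theta=1/(25\sqrt m)$. In both finite constructions the initial hidden state is uniform, which is stationary.

**Proof of (8).** Put $\beta=(\theta/(16u))^{1/t}$. The condition on $t$ gives $\beta\le1/4$ and $t\theta\le1/2$. The seven states are as follows.

- State 1 always emits $\mathtt a$, and state 2 always emits $\mathtt b$.
- State 3 is absorbing. It emits $\mathtt a,\mathtt b,\mathtt c$ with probabilities $\beta,\beta,1-2\beta$.
- States 4, 5, 6, 7 form a deterministic cycle. With probability $1/2$, each emits a letter used by no other state. Otherwise they emit $\mathtt a,\mathtt a,\mathtt b,\mathtt b$, respectively.

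In model 0, states 1 and 2 are absorbing. In model 1, each moves to the other with probability $\theta$. The cycle hides these rare moves in triples, but it cannot produce three consecutive $\mathtt a$'s.

The emission matrix $O$ is triangular, with entries in $[0,1]$ and diagonal entries at least $1/2$. The transition matrix $T$ has smallest singular value at least $1-2\theta$. Hence the smallest singular value of $\mathcal C=OTO^\top/7$ is bounded below by an absolute constant, and both models lie in $\mathcal H$.

Only the following triples have different probabilities under the two models.

| Triples | Probability in model 0 | Absolute change |
|---|---|---|
| $\mathtt{aaa},\mathtt{bbb}$ | $\ge1/7$ | $\le2\theta/7$ |
| $\mathtt{aab},\mathtt{abb},\mathtt{bba},\mathtt{baa}$ | $\ge1/56$ | $\le\theta/7$ |
| $\mathtt{aba},\mathtt{bab}$ | $\ge0$ | $\theta^2/7$ |

Since $(\sqrt p-\sqrt{p'})^2\le\min\{(p-p')^2/p,\ |p-p'|\}$, we get $\mathsf H^2\le6\theta^2\le1/(4m)$.

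Consider the $t-3$ histories $\mathtt a^j\mathtt b^{t-j}$ with $3\le j\le t-1$. In model 0, each has probability $\beta^t/7$ and identifies state 3. In model 1, each receives additional probability $\theta'/7$ from states 1 and 2, where $\theta'=\theta(1-\theta)^{t-2}\ge\theta/2$. The predicted probabilities of $\mathtt c$ therefore differ by
$$(1-2\beta)\frac{\theta'}{\beta^t+\theta'}\ge\frac{4u}{1+8u}>2u.$$
By (24), one of the models has
$$\mathbb P(\Delta_t>u)\ge\frac{(t-3)\beta^t}{28}\ge\frac{ct}{u\sqrt m}.\qquad∎$$

**Proof of (9) and (10).** We use a slowly switching chain. The logarithm in its filtering error is classical (Khasminskii & Zeitouni, 1996).

There are two states. State 1 emits $\mathtt a$ or $\mathtt b$ with equal probability, and state 2 always emits $\mathtt b$. The switching probability is $0$ in model 0 and $\theta$ in model 1. Since $\mathcal C=OTO^\top/2$ with a fixed $O$ of rank two, both models lie in $\mathcal H$.

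In model 0, every triple in $\{\mathtt a,\mathtt b\}^3$ has probability at least $1/16$. The two triple laws are within $2\theta$ in total variation, so the squared differences of their probabilities sum to at most $8\theta^2$. Hence $\mathsf H^2\le128\theta^2\le1/(4m)$.

For $0\le k\le\min\{t-1,\log_2(1/\theta)\}$, let $E_k$ be the set of histories in $\{\mathtt a,\mathtt b\}^t$ that end in $\mathtt a\mathtt b^k$. These sets are disjoint, and $E_k$ has probability $2^{-k-2}$ in model 0. Since $t\le\sqrt m$, we have $(1-\theta)^{t-1}\ge1/2$. Considering the hidden path that never switches gives
$$\sum_{x\in E_k}\kappa(x)\ge2^{-k-3}.$$

On $E_k$, model 0 predicts $\mathtt a$ with probability $1/2$. In model 1, the last $\mathtt a$ identifies state 1. From there, the probability of emitting $\mathtt b^k$ and then being in state 2 is at least $\theta(1-\theta)^k\ge\theta/2$. To emit $\mathtt b^k$ and then be in state 1, the chain must switch either never or at least twice. This has probability at most
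$$2^{-k}+\tbinom{k+1}2\theta^2\le2^{-k}+2^k\theta^2\le2\cdot2^{-k}.$$
The next hidden state is thus 2 with conditional probability at least $\theta2^k/5$. It follows that $d(x)\ge\theta2^k/10$ on $E_k$.

Each admissible $k$ contributes at least $\theta/320$ to the second bound in (24). This proves (9).

For (10), take the smallest $k\ge0$ with $\theta2^k>20u$. Then $\theta2^k\le40u\le1$, and $k\le\log_2(25\sqrt m)\le t-1$. The first bound in (24) is at least $2^{-k-5}\ge c\theta/u$. ∎

**Proof of Corollary 2.** Apply Corollary 1 with $\lambda=1/m$, so that $\varepsilon\asymp m^{-1/2}$. The tail statement follows from (5), and from (8) at $t=\lfloor\log_4(400u\sqrt m)\rfloor\ge4$.

For $\alpha<1$, the upper bound follows by integrating (5), and the lower bound follows from the tail at $u=m^{-1/2}$. For $\alpha\ge1$, the upper bound follows from (6) and $\Delta_t\le2$, and the lower bound follows from the tail at $u=1/40$. ∎

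**Proof of Proposition 1.** Constants in this proof may depend on $s$. Let the states be $\pm1$, with switching probability $1/4$ and emission densities $1\pm g$, where $\int g=0$ and $|g|\le1/2$. The marginal law is uniform. With $\nu=\int g(x)\varphi(x)\,dx$,
$$\mathcal C=\mu\otimes\mu+\tfrac12\nu\otimes\nu,\qquad \mu_{X_2|x}=\mu+\tfrac12g(x)\nu,$$
$$\Gamma(x)=\mu\otimes\mu+\tfrac14\nu\otimes\nu+\tfrac12g(x)(\mu\otimes\nu+\nu\otimes\mu).$$

Fix nonzero smooth functions $g_0$ and $\psi$, bounded by $1/2$ and with integral zero, supported in $(0,1/2)$ and $(0,1)$ respectively. Let $n=\lceil m^{1/(2s+1)}\rceil$ and $\tau=1/(2n)$. For $\omega\in\{\pm1\}^n$ and a small constant $\eta>0$, set
$$g_\omega(x)=g_0(x)+\eta\tau^s\sum_{j=0}^{n-1}\omega_j\,\psi\Big(\frac{x-1/2}\tau-j\Big).$$

The Sobolev norms of the $g_\omega$ are uniformly bounded, so the norms $\|G\|_{HS}$ are too. We have $\langle\mu,1\rangle=1$, $\langle\mu,g_0\rangle=\langle\nu,1\rangle=0$ and $\langle\nu,g_0\rangle=\int g_0^2$. The quadratic form of $\mathcal C$ on $\operatorname{span}\{1,g_0\}$ is therefore fixed and positive definite. This gives Assumption 1 with a fixed $\sigma_s$.

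Flipping $\omega_j$ changes each emission law by at most $C\eta^2\tau^{2s+1}$ in $\mathsf H^2$. Conditioning on the hidden path shows that the triple law changes by at most three times as much. This is at most $1/(4m)$ for small $\eta$.

The same flip changes $\langle\mu_{X_2|x},g_0\rangle=\frac12g_\omega(x)\int g_0^2$ by at least a constant times $\tau^s$, on a fixed fraction of the $j$th interval. Apply the two-point argument on that interval and average over $\omega$. The average probability that $X_1$ lies there and $\Delta_1>c\tau^s$ is at least $c\tau$. Summing over the $n$ intervals shows that $\mathbb P(\Delta_1>c\tau^s)\ge c/2$ for some $\omega$. ∎
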